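\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\EE{{\bf E}}
\def\PP{{\bf P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Multilevel NAND Flash Memory Arrays: A Coding Theorem and the Storage Limit under Weak Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
We ask how much information a NAND flash memory cell can hold when the number and the positions of its levels may be chosen freely. The intercell interference is assumed to be acyclic, periodic, of finite range and stable in mean square, with Gaussian coupling coefficients of size $\sigma$. We first prove, in every dimension, that Markov inputs approach the operational capacity; Li, Kav\v{c}i\'{c} and Han proved this in one dimension and left the two dimensional case open. We then evaluate the capacity as $\sigma\to0$. With the best levels in a window $[-P,P]$, where $P\to\infty$ and $\sigma^2P\to0$, it is $L=\log(1/\sigma)$ plus an explicit free energy, up to a vanishing error. With no restriction on the levels, the capacity is still bounded in the two basic models. Its supremum is $L+\log L+\frac12\log\frac{2e}{\pi}+o(1)$ for the one dimensional channel, and $L+\kappa-(\pi^2D/6+o(1))L^{-2}$ for the two dimensional all-bit-line channel, where $\kappa$ and $D$ are determined by an explicit integral operator on the real line.
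\end{abstract}

\section{Introduction}

NAND flash memories are made denser by placing cells closer together and by storing more levels in each cell. The two methods work against each other. A cell disturbs its neighbors by a random fraction of its own voltage, so widening the voltage window to make room for more levels also amplifies the noise. One would like to know how many bits per cell are possible at a given coupling strength, and how the answer depends on the geometry of the array.

Channel models and capacity estimates for flash memories can be found in~\cite{dong2010,dong2012,lijiang}, and tractable one and two dimensional models with Gaussian couplings were proposed in~\cite{asadi}. For the one dimensional model with a fixed set of levels, Li, Kav\v{c}i\'{c} and Han~\cite{lkh} proved that the Markov capacities converge to the operational capacity, as they do for finite-state intersymbol interference channels~\cite{chensiegel}. They named the computation of the capacity as their goal, and they left the two dimensional model open. There are algorithms for fixed-order Markov capacities of finite-state channels~\cite{wu} and numerical methods for two dimensional information rates~\cite{shental,molkaraie}. We know of no earlier formula, exact or asymptotically exact, for the level-optimized capacity of either flash memory model.

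We treat all dimensions together. Cells are the points of $\ZZ^d$, and $u\to v$ means that $u$ interferes with $v$; we then call $u$ a {\em parent} of $v$. The outputs of a finite array $\Lambda\subset\ZZ^d$ are given by
\begin{equation}\label{channel}
Y_v^\Lambda=X_v+\sum_{u\in\Lambda:\,u\to v}\big[A_{vu}X_u+B_{vu}(Y_u^\Lambda-E_u)\big]+W_v+U_v,\qquad v\in\Lambda,
\end{equation}
under the following assumptions, which are in force throughout:
\begin{itemize}
\item[(i)] The inputs $X_v$ lie in a finite set of levels $\mathcal X\subset\RR$.
\item[(ii)] $A_{vu}\sim N(0,\sigma^2a_{vu}^2)$, $B_{vu}\sim N(\sigma\gamma_{vu},\sigma^2b_{vu}^2)$, $E_v\sim N(0,\sigma_E^2)$, $W_v\sim N(0,1)$, and $U_v$ is uniform on $(\alpha_1,\alpha_2)$. These variables are independent of each other and of the input. We require $a_{vu},b_{vu}\ge0$ and $w_{vu}^2\triangleq a_{vu}^2+b_{vu}^2>0$ for $u\to v$.
\item[(iii)] The relation $\to$ has a finite range $r$ and no directed cycles. The relation and the coefficients $a,b,\gamma$ are invariant under $q\ZZ^d$ for some integer $q\ge1$.
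\item[(iv)] (Stability) $\rho\triangleq\sigma\max_v\big[(\sum_u|\gamma_{vu}|)^2+\sum_ub_{vu}^2\big]^{1/2}<1$.
\end{itemize}
Two cases are of particular interest.
\begin{itemize}
\item The {\em one dimensional channel} has $d=q=1$, the single parent $v-1\to v$, $\gamma=0$, $a^2+b^2=1$ and $b>0$. This is the channel of~\cite{lkh}, with $\sigma_A=\sigma a$ and $\sigma_B=\sigma b$, and (iv) is the assumption $\sigma_B<1$ made there.
\item The {\em all-bit-line channel}, which follows the two dimensional model of~\cite{asadi}, has $d=2$, $q=1$ and $a\equiv0$. The parents of $(j,i)$ are $(j-1,i-1)$, $(j-1,i)$ and $(j-1,i+1)$, with $b$ equal to $\beta,1,\beta$ for some $\beta>0$, and with arbitrary $\gamma$. The interference is anti-causal, so we number the rows against the programming order.
\end{itemize}
The even/odd bit-line structure ($q=2$) and three dimensional arrays are also of the form~(\ref{channel}).

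Let $C$ be the operational capacity in nats per cell. Let $C(P)$ be its supremum over all finite $\mathcal X\subset[-P,P]$, and call
$$
C^*=\sup_PC(P)
$$
the {\em storage limit}. Write $L=\log(1/\sigma)$. In all asymptotic statements, the geometry and the parameters $a,b,\gamma,\sigma_E,\alpha_1,\alpha_2$ are fixed.

Theorem~\ref{coding} shows that Markov inputs approach $C$ in every dimension. Theorem~\ref{window} shows that
$$
C(P)=L+F(\sigma P)+o(1)\qquad\text{as }\sigma\to0,\ P\to\infty,\ \sigma^2P\to0,
$$
for an explicit free energy $F$. The condition $\sigma^2P\to0$ can be dropped when $a\equiv0$ and every cell has parents at two fixed offsets. Theorems~\ref{oned} and~\ref{twod} determine the storage limit as $\sigma\to0$:
\begin{align*}
C^*&=L+\log L+\tfrac12\log\tfrac{2e}{\pi}+o(1)&&\text{for the one dimensional channel},\\
C^*&=L+\kappa-\frac{\pi^2D/6+o(1)}{L^2}&&\text{for the all-bit-line channel}.
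\end{align*}
Thus adding levels cannot increase the capacity indefinitely, and the one dimensional model overstates the two dimensional limit by an amount that tends to infinity.

The difference comes from the log-amplitudes $\log|X_v|$. In one dimension, a large amplitude gains as much in its own cell as it costs in the next. The log-amplitude is therefore free to carry information, as long as it does not fall by more than $L$ in one step. In two dimensions, the largest parent sets the noise level, which ties adjacent amplitudes in a row together. Each row then behaves like a random walk, and it must not fall more than $L$ below the preceding row. The term of order $L^{-2}$ is the entropy cost of keeping infinitely many walks in order.

Several ideas are borrowed. Koch, Lapidoth and Sotiriadis~\cite{koch} proved that capacity is bounded in the power when the noise variance is a weighted sum of past {\em input} powers with weights decaying no faster than geometrically. Theirs is the closest earlier result, and it is a criterion for boundedness rather than an evaluation of the limit. As in~\cite{lapidothmoser,koch}, our converses use auxiliary output densities. The free energy $F$ is a version, with memory, of the Jeffreys prior formula for small-noise capacity~\cite{brunel}. Our one dimensional input is analogous to the Poisson input of a queue~\cite{av}. The inverse-square cost of ordering walks, and its free-fermion constant, are familiar in physics~\cite{pt,fisher}; we prove the version that we need.

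Section~\ref{sec-ind} establishes indecomposability and achievability. Section~\ref{sec-ent} bounds the capacity from both sides by entropy functionals, and Section~\ref{sec-walk} treats ordered random walks. The four theorems are stated and proved in Section~\ref{sec-main}.

\section{Indecomposability}\label{sec-ind}

In this section, we show that the boundary of an array has little effect on its interior. We write $\|\cdot\|$ for the $L^2$ norm, $H$ and $h$ for discrete and differential entropy, and $x^\pm=\max(\pm x,0)$. Distances in $\ZZ^d$ are in the maximum norm, and $\Lambda_n=\{1,\dots,n\}^d$ with $q\mid n$. The capacity $C$ is the supremum of the rates $R$ for which there are codes on $\Lambda_n$ with $\lceil e^{Rn^d}\rceil$ messages and vanishing average error probability. Fix any $\sigma_0$ satisfying (iv). The letter $c$ denotes positive constants that do not depend on $\sigma\le\sigma_0$, on the levels or on the array.

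With $Z_v^\Lambda=Y_v^\Lambda-E_v$, the channel reads
\begin{equation}\label{zchannel}
Z_v^\Lambda=X_v+(W_v+U_v-E_v)+\sum_{u\in\Lambda:\,u\to v}\big(A_{vu}X_u+B_{vu}Z_u^\Lambda\big).
\end{equation}
We always order a finite set of cells so that each cell comes after its ancestors.

\begin{lemma}\label{stable}
Fix an input $x$ with all $|x_v|\le P$, finite sets $\Lambda\subset\Lambda'$, and $v\in\Lambda$.

a) $\|Z_v^\Lambda-x_v\|\le c(1+\sigma P)$.

b) If $\mathrm{dist}(v,\Lambda^c)>kr$, then $\|Y_v^\Lambda-Y_v^{\Lambda'}\|\le c(1+\sigma P)\rho^k$.
\end{lemma}

\begin{proof}
If a family $(V_u)$ is independent of $(B_{vu})_u$, then
\begin{equation}\label{contract}
\Big\|\sum_uB_{vu}V_u\Big\|^2=\sigma^2\Big\|\sum_u\gamma_{vu}V_u\Big\|^2+\sigma^2\sum_ub_{vu}^2\|V_u\|^2\le\rho^2\max_u\|V_u\|^2.
\end{equation}
By acyclicity, this applies to the outputs of the parents of $v$. So (\ref{zchannel}) gives $\max_v\|Z_v^\Lambda\|\le c(1+P)$. Substituting this back into (\ref{zchannel}) and using $\rho\le c\sigma$ proves a), and hence b) for $k=0$. For $k\ge1$, the difference $\Delta=Y^{\Lambda'}-Y^\Lambda$ satisfies $\Delta_v=\sum_{u\to v}B_{vu}\Delta_u$, so b) follows from (\ref{contract}) by induction.
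\end{proof}

Consequently, $Y_v^\Lambda$ converges as $\Lambda\uparrow\ZZ^d$, in $L^2$ and almost surely along cubes centered at $v$. The limit $Y$ solves (\ref{channel}) on $\ZZ^d$. It is a function of the input and the noise that commutes with shifts in $q\ZZ^d$, and $Y_v$ depends only on the variables attached to $v$ and its ancestors. Note the distinction between the restriction $Y_\Lambda$ of $Y$ and the output $Y^\Lambda$ of the isolated array.

\begin{lemma}\label{indec}
Fix $\mathcal X$ and let $\Lambda=\Lambda_n$. Uniformly over all input laws on $\mathcal X^{\ZZ^d}$,
$$
I(X_\Lambda;Y_\Lambda)\ge I(X_\Lambda;Y^\Lambda)-o(n^d).
$$
\end{lemma}

\begin{proof}
Let $k=\lfloor\sqrt n\rfloor$, $\Lambda^\circ=\{v:\mathrm{dist}(v,\Lambda^c)>(k+1)r\}$ and $\partial=\Lambda\setminus\Lambda^\circ$, so that $|\partial|=o(n^d)$. Put $\Delta=Y_\Lambda-Y^\Lambda$ and $Y'=Y^\Lambda+\Delta\mathbf 1_{\Lambda^\circ}$. Then $Y'$ solves (\ref{channel}) on $\Lambda$ with $W_v$ replaced by $W_v+\zeta_v$, where
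$$
\zeta_v=\sum_{u\notin\Lambda^\circ:\,u\to v}B_{vu}\Delta_u\quad(v\in\Lambda^\circ),\qquad
\zeta_v=-\sum_{u\in\Lambda^\circ:\,u\to v}B_{vu}\Delta_u\quad(v\in\partial).
$$
By Lemma~\ref{stable}, $\|\zeta_v\|=O(\rho^k)$. Moreover, $\zeta_v$ depends on $W_\Lambda$ only through coordinates that precede $v$. Condition on all input and noise variables except $W_\Lambda$. By the chain rule, the mean relative entropy of the law of $W_\Lambda+\zeta$ with respect to that of $W_\Lambda$ is $\frac12\sum_v\|\zeta_v\|^2=o(1)$. By Pinsker's inequality, the laws of $(X_\Lambda,Y')$ and $(X_\Lambda,Y^\Lambda)$ are at total variation distance $\delta=o(1)$.

Couple these two pairs maximally, and condition on the indicator that they agree. This shows that the conditional entropies of $X_\Lambda$ given $Y'_{\Lambda^\circ}$ and given $Y^\Lambda_{\Lambda^\circ}$ differ by at most $\delta n^d\log|\mathcal X|+\log2$. Since $Y'=Y$ on $\Lambda^\circ$,
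$$
I(X_\Lambda;Y_\Lambda)\ge I(X_\Lambda;Y'_{\Lambda^\circ})\ge I(X_\Lambda;Y^\Lambda_{\Lambda^\circ})-o(n^d).
$$

It remains to restore $\partial$. Given $X,A,B,E,U$, the vector $Y^\Lambda$ is Gaussian, and its precision matrix has diagonal entries $1+\sum_{v\in\Lambda}B_{vu}^2$. Hadamard's inequality therefore gives
$$
I(X_\Lambda;Y^\Lambda_\partial\mid Y^\Lambda_{\Lambda^\circ})\le h(Y_\partial^\Lambda)+\frac12\sum_{u\in\partial}\EE\log\Big(1+\sum_vB_{vu}^2\Big).
$$
The right-hand side is $O(|\partial|)$, because the outputs have bounded second moments.
\end{proof}

Stationarity and ergodicity will refer to shifts in $q\ZZ^d$. For a stationary input, $H(X_\Lambda)$ and $H(X_\Lambda|Y_\Lambda)$ are subadditive in $\Lambda$. Their values per cell on $\Lambda_n$ thus converge to their infima, which we denote by $H(X)$ and $H(X|Y)$. Let $I(X;Y)=H(X)-H(X|Y)$, and let $C_S$ be its supremum over stationary ergodic inputs.

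We call a random field {\em tiled} if it is i.i.d.\ over the translates of a box $\Gamma$ that partition $\ZZ^d$ as a grid. The sides of $\Gamma$ are required to be multiples of $q$.

\begin{proposition}\label{achieve}
a) $C\ge C_S$.

b) If $X$ is a tiled input and the box $\Lambda$ is a union of tiles, then $C_S\ge I(X_\Lambda;Y_\Lambda)/|\Lambda|$.
\end{proposition}

\begin{proof}
a) Let $X$ be stationary and ergodic, with mass functions $p$, and fix $n$. Take the posterior law of $X_{\Lambda_n}$ given $Y_{\Lambda_n}$, approximate it in $L^1$ by a probability vector that is Lipschitz in the output, and average the result with the uniform law. This gives a kernel $Q(x|y)$ such that $\log Q$ is bounded and Lipschitz, and
\begin{equation}\label{test}
-\EE\log Q(X_{\Lambda_n}|Y_{\Lambda_n})\le H(X_{\Lambda_n}|Y_{\Lambda_n})+1.
\end{equation}
There are $(n/q)^d$ grids of translates of $\Lambda_n$ by vectors in $q\ZZ^d$. For each grid, form a kernel on a large cube $\Lambda_N$ by using $Q$ on every complete block and the uniform law on the remaining cells. Let $Q_N$ be the geometric mean of these kernels. Then $\sum_xQ_N(x|y)\le1$.

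The noise is i.i.d.\ over periods, so $(X,Y)$ is ergodic. The ergodic theorem, Lemma~\ref{stable} b) and the Shannon--McMillan theorem for random fields~\cite{follmer} give, in probability,
$$
\frac1{N^d}\log\frac{Q_N(X_{\Lambda_N}|Y^{\Lambda_N})}{p(X_{\Lambda_N})}\longrightarrow R_n\triangleq H(X)+\frac1{n^d}\EE\log Q(X_{\Lambda_n}|Y_{\Lambda_n}).
$$
For any $y$ and $R$, an independent codeword $X'\sim p$ satisfies $Q_N(X'|y)\ge e^{RN^d}p(X')$ with probability at most $e^{-RN^d}$. Random coding with threshold decoding therefore achieves every rate below $R_n$. By (\ref{test}), $\liminf_nR_n\ge I(X;Y)$.

b) We use Feinstein's random shift~\cite{feinstein}. We may regard $\Lambda$ itself as the tile. Shift $X$ by a uniformly chosen element $\nu$ of $q\ZZ^d$ modulo the tile lattice. The resulting input is stationary and ergodic. Conditioning on $\nu$ changes a mutual information by at most $\log|\Lambda|$. Given $\nu$, the cube $\Lambda_N$ contains $N^d/|\Lambda|-O(N^{d-1})$ complete tiles. Their inputs are independent, so each contributes at least $I(X_\Lambda;Y_\Lambda)$.
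\end{proof}

\section{Entropy Bounds}\label{sec-ent}

In this section, we bound the capacity from above and from below by functionals of the same form. For $s\ge1$ and a real field $y$, define
$$
g(s)=h(sW_v+U_v),\qquad s_v(y)=\Big(1+\sum_{u\to v}w_{vu}^2y_u^2\Big)^{1/2}.
$$
A field on a finite array is extended by zero. The function $g$ is nondecreasing, and $g(s)-\log(\sqrt{2\pi e}\,s)=I(U_v;sW_v+U_v)$ decreases to $0$. In particular, $g$ is $1$-Lipschitz and
\begin{equation}\label{gbound}
g(s)\ge\log(\sqrt{2\pi e}\,s),\qquad g(s)=\log(\sqrt{2\pi e}\,s)+o(1)\quad(s\to\infty).
\end{equation}

\begin{lemma}\label{upper}
For any input on a finite array $\Lambda$, write $Z=Z^\Lambda$ and
$$
S_v^2=1+\sigma^2\sum_{u\in\Lambda:\,u\to v}\big(a_{vu}^2X_u^2+b_{vu}^2Z_u^2\big).
$$
Then
\begin{equation}\label{upperbound}
I(X_\Lambda;Y^\Lambda)\le h(Z)-\sum_{v\in\Lambda}\EE g(S_v),
\end{equation}
and
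\begin{equation}\label{smallball}
\PP(|Z_v|\le xS_v)\le x\quad(x>0),\qquad\EE\log^-(|Z_v|/S_v)\le1.
\end{equation}
\end{lemma}

\begin{proof}
We have $I(X_\Lambda;Y^\Lambda)\le I(X_\Lambda;Z|E)\le h(Z)-h(Z|X,E)$. Given $X$, $E$ and the earlier coordinates of $Z$, the variable $Z_v$ is the sum of $U_v$ and an independent Gaussian variable of variance $S_v^2$. The chain rule gives (\ref{upperbound}). The conditional density of $Z_v$ is at most $1/(\sqrt{2\pi}S_v)$, which gives (\ref{smallball}).
\end{proof}

\begin{lemma}\label{lower}
Let $\sigma\le1$. Let $X$ be a tiled real field such that $X_\Gamma$ has a density of finite entropy on $[-P,P]^\Gamma$, and put
$$
R(X)=\frac1{|\Gamma|}\Big[h(X_\Gamma)-\sum_{v\in\Gamma}\EE g(s_v(\sigma X))\Big].
$$

a) If $\sigma^2P\le1$, then $C(P)\ge R(X)-c(\sigma+\sigma^2P)$.

b) There is a constant $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and, almost surely, $|X_v|\ge1/\delta$ for all $v$ and $\sigma|X_u|\le\delta|X_v|$ for all $u\to v$, then $C(P)\ge R(X)-c(\sigma+\delta)$.
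\end{lemma}

\begin{proof}
Round $X$ to a field $X'$ with values in a finite grid of mesh at most $\sigma$ in $[-P,P]$. Let $Y$ be the output for the input $X'$, and let $Z=Y-E$. Define
$$
\Theta_v=Y_v-X_v-\sigma\sum_{u\to v}\gamma_{vu}Y_u,\qquad
\Theta_v^\circ=\sum_{u\to v}(A_{vu}+B_{vu}-\sigma\gamma_{vu})X_u+W_v+U_v.
$$
We first work conditionally on $X$, and write $s=s_v(\sigma X)$. Then $\Theta^\circ_v$ has the density $f_s$ of $sW_v+U_v$, and
$$
\Theta_v-\Theta_v^\circ=X_v'-X_v+\sum_{u\to v}\big[A_{vu}(X_u'-X_u)+(B_{vu}-\sigma\gamma_{vu})(Z_u-X_u)-\sigma\gamma_{vu}E_u\big].
$$
Hence $\|\Theta_v-\Theta_v^\circ\|\le c\sigma(1+\sum_{u\to v}\|Z_u-X_u\|)$. We claim that
\begin{equation}\label{relative}
\|\Theta_v-\Theta_v^\circ\|\le\eps s,
\end{equation}
with $\eps=c(\sigma+\sigma^2P)$ in case a) and $\eps=c(\sigma+\delta)$ in case b).

In case a), this follows from Lemma~\ref{stable} a). In case b), suppose that $\|Z_u\|\le2|X_u|$ for the parents of $v$. Then (\ref{zchannel}) gives
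$$
\|Z_v-X_v\|\le c+c\sigma\sum_{u\to v}|X_u|\le c\delta|X_v|,
$$
which is at most $|X_v|$ if $\delta_0$ is small. By induction, this bound holds at every cell of a finite array, and it passes to the infinite array. Since $\sigma\sum_{u\to v}|X_u|\le cs$, we obtain (\ref{relative}).

With $\alpha=\max(|\alpha_1|,|\alpha_2|)$, we have $|(\log f_s)'(y)|\le(|y|+\alpha)/s^2$ and $\|\Theta_v^\circ\|\le s+\alpha$. So (\ref{relative}) and the Cauchy--Schwarz inequality yield
\begin{equation}\label{cross}
\EE[-\log f_s(\Theta_v)\mid X]\le g(s)+c\eps.
\end{equation}

Now let the box $\Lambda$ be a union of tiles. Since different tiles are independent,
$$
I(X'_\Lambda;Y_\Lambda)=I(X_\Lambda;Y_\Lambda)=h(X_\Lambda)-\sum_{v\in\Lambda}h(X_v\mid X_{<v},Y_\Lambda),
$$
where $X_{<v}$ denotes the earlier inputs in $\Lambda$. If all parents of $v$ lie in $\Lambda$, its term in the sum equals $h(\Theta_v\mid X_{<v},Y_\Lambda)$. As $s$ is a function of $X_{<v}$, this is at most $\EE[-\log f_s(\Theta_v)]$, which is bounded by (\ref{cross}). Every other term is at most $\log2P$. Let $\Lambda$ grow and apply Proposition~\ref{achieve}.
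\end{proof}

For the storage limit, it is convenient to use log-amplitudes. Put $\kappa_0=\log(2/\sqrt{2\pi e})$.

\begin{corollary}\label{loglower}
Suppose that every cell has a parent, $\sigma\le1$ and $\delta\le\delta_0$. Let $\xi$ be a bounded tiled field such that $h(\xi_\Gamma)$ is finite and $\xi_v-\xi_u\ge-L+\log(1/\delta)$ whenever $u\to v$. Then
$$
C^*\ge L+\kappa_0+\frac1{|\Gamma|}\Big[h(\xi_\Gamma)+\sum_{v\in\Gamma}\EE\Big(\xi_v-\frac12\log\sum_{u\to v}w_{vu}^2e^{2\xi_u}\Big)\Big]-c(\sigma+\delta).
$$
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lower} b) to $X_v=\pm Me^{\xi_v}$, with independent fair signs. Let $M\to\infty$ and use (\ref{gbound}).
\end{proof}

\section{Ordered Random Walks}\label{sec-walk}

In this section, we study the random walks that describe the rows of the all-bit-line channel. Define
\begin{equation}\label{kernel}
K(\eta,\eta')=\big(\beta^2e^{-2\eta}+1+\beta^2e^{2\eta'}\big)^{-1/2},
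\end{equation}
and let $\lambda$ be the spectral radius of the operator on $L^2(\RR)$ with kernel $K(\eta,\eta')e^{(\eta'-\eta)/4}$. The kernel arises as follows: if $\eta_i=\xi_i-\xi_{i-1}$, then
\begin{equation}\label{why}
\xi_i-\tfrac12\log\big(\beta^2e^{2\xi_{i-1}}+e^{2\xi_i}+\beta^2e^{2\xi_{i+1}}\big)=\log K(\eta_i,\eta_{i+1}).
\end{equation}
The following lemma is proved in Appendix~\ref{app-chain}.

\begin{lemma}\label{chain}
We have $0<\lambda<\infty$, and there is a function $\varphi>0$ with $|\log\varphi(\eta)|\le c+|\eta|$ such that
\begin{equation}\label{transition}
p(\eta,\eta')=\frac{K(\eta,\eta')\varphi(\eta')}{\lambda\varphi(\eta)}
\end{equation}
is a Markov transition density. It satisfies $p(\eta,\cdot)\ge c\,p(0,\cdot)$ for $\eta\ge-1$. The chain is uniformly ergodic, and its invariant density $\varpi$ is positive and even. For the stationary chain, the limit
\begin{equation}\label{diffusivity}
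D=\lim_{n\to\infty}\frac1n\mathrm{Var}(\eta_1+\dots+\eta_n)
\end{equation}
lies in $(0,\infty)$. From any starting point, the diffusively rescaled partial sums converge in law to Brownian motion with variance $D$ per unit time.
\end{lemma}

In the next proposition, $\eta_i\in\RR^k$ consists of $k$ independent copies of the chain, and $x_i=x_{i-1}+\eta_i/L$. Components of a point of $\RR^k$ are written as superscripts. Part a) will be used in the converse and Part b) in the construction of inputs. Both proofs cut time into blocks of length of order $L^2$, as in Mogulskii's small deviation estimates~\cite{mogulskii}.

\begin{proposition}\label{walks}
Let $0<\eps<1$ and $\mu=\pi^2D/3$.

a) There are $k\ge2$ and $\mu'>0$ such that the function
$$
V(x)=\sum_{j=1}^{k-1}\big[\mu(x^{j+1}-x^j)^++\mu'(x^{j+1}-x^j)^-\big]
$$
satisfies, for all sufficiently large $L$ and every law of $(x_0,\eta_0)$,
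$$
\limsup_{n\to\infty}\frac1{kn}\log\EE\exp\Big(-\frac1{L^2}\sum_{i=1}^nV(x_i)\Big)\le-\frac{\mu+\pi^2D/6-\eps}{L^2}.
$$

b) For any $k$, let $\Omega=\{x:0<x^1<\dots<x^k<(1-\eps)k\}$, and let $\mathcal O$ be an open cube of side at most $\eps/2$ with closure in $\Omega$. Let $\mathcal F_n$ be the event that $x_n\in\mathcal O$, and that $x_i\in\Omega$ and $|\eta_i|_\infty\le\eps L/2$ for all $i\le n$. Then, with $\eta_0=0$,
$$
\liminf_{L\to\infty}\ \limsup_{n\to\infty}\frac{L^2}{kn}\log\inf_{x_0\in\mathcal O}\PP(\mathcal F_n)\ge-\frac{\pi^2D(k+1)(2k+1)}{12k^2(1-\eps)^2}.
$$
\end{proposition}

\begin{proof}
Fix $T>2$ and put $\ell=\lfloor TL^2\rfloor$. Let $\mathsf B$ be Brownian motion in $\RR^k$ with variance $D$ per coordinate and unit time.

a) For now, let $k$ and $\mu'$ be arbitrary. Let $\theta_L$ be the supremum over $(x_0,\eta_0)$ of the expectation in the statement, with $n=\ell$. Since $V\ge0$, the Markov property bounds the expectation for general $n$ by $\theta_L^{\lfloor n/\ell\rfloor}$.

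Given $\eps'>0$, choose $i_0$ so that the law of $\eta_{i_0}$ is within $\eps'$ of $\varpi^{\otimes k}$ in total variation for every $\eta_0$. Discarding the first $i_0$ terms gives
$$
\theta_L\le\eps'+\int\sup_{x_0}\EE_{x_0,\eta}\exp\Big(-\frac1{L^2}\sum_{i=1}^{\ell-i_0}V(x_i)\Big)\varpi^{\otimes k}(d\eta).
$$
The functionals of the path that appear here are bounded and Lipschitz in the uniform norm, uniformly in $x_0$. By Lemma~\ref{chain}, the integrand therefore converges for every $\eta$ to
$$
\theta(T)=\sup_x\EE\exp\Big(-\int_0^TV(x+\mathsf B_s)\,ds\Big).
$$
Hence $\limsup_L\theta_L\le\theta(T)$.

Since $V$ depends only on differences, we may project onto $\Pi=\{x:\sum_jx^j=0\}$. Let $\mathcal E$ be the bottom of the spectrum of $\mathcal H=-\frac D2\nabla^2+V$ on $L^2(\Pi)$. The function $V$ grows linearly on $\Pi$, so $e^{-\mathcal H}1\in L^2(\Pi)$ by the Feynman--Kac formula. Also, $e^{-\mathcal H}$ is dominated by the heat kernel and so maps $L^2$ boundedly to $L^\infty$. Thus
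$$
\theta(T)=\|e^{-T\mathcal H}1\|_\infty\le\|e^{-\mathcal H}\|_{2\to\infty}\,e^{-(T-2)\mathcal E}\,\|e^{-\mathcal H}1\|_2.
$$
Letting $T\to\infty$, we see that the left-hand side in a) is at most $-(\mathcal E/k-o(1))/L^2$ as $L\to\infty$. In Appendix~\ref{app-energy} we prove
\begin{equation}\label{energy}
\liminf_{\mu'\to\infty}\mathcal E\ge\frac{\pi^2D}{2}\,k\,(1-k^{-2})^{1/3}-2\mu-\frac{\pi^2D}{4}.
\end{equation}
Since $\pi^2D/2=\mu+\pi^2D/6$, it suffices to choose $k$, and then $\mu'$, large enough.

b) Let $\theta'_L$ be the infimum of $\PP(\mathcal F_\ell,\ |\eta_\ell|_\infty\le1)$ over $x_0\in\mathcal O$ and $|\eta_0|_\infty\le1$. By the Markov property, $\PP(\mathcal F_{j\ell})\ge(\theta_L')^j$. By the minorization in Lemma~\ref{chain}, we may take $\eta_0=0$ in bounding $\theta_L'$ from below, at the cost of a factor $c^k$.

As $L\to\infty$, the rescaled path and $\eta_\ell$ converge jointly to $\mathsf B$ and an independent variable of law $\varpi^{\otimes k}$. Indeed, uniform ergodicity makes $\eta_\ell$ nearly independent of the path up to time $\ell-i_0$, and the last $i_0$ steps are negligible on the scale $L$. Since the limiting path is continuous, $\max_{i\le\ell}|\eta_i|_\infty/L\to0$ in probability. The portmanteau theorem, applied along any convergent sequence of starting points, now gives
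$$
\liminf_{L\to\infty}\theta'_L\ge c^k\inf_{x\in\overline{\mathcal O}}\PP\big(x+\mathsf B_s\in\Omega\text{ for all }s\le T,\ x+\mathsf B_T\in\mathcal O\big).
$$
By the eigenfunction expansion of the killed heat kernel, the infimum is $\exp(-\mathcal E_\Omega T+O(1))$ as $T\to\infty$, where $\mathcal E_\Omega$ is the first Dirichlet eigenvalue of $-\frac D2\nabla^2$ on $\Omega$. With $R=(1-\eps)k$, the eigenfunction $\det[\sin(\pi lx^j/R)]_{l,j=1}^k$ has constant sign in $\Omega$ and vanishes on its boundary. Therefore $\mathcal E_\Omega=\frac{\pi^2D}{2R^2}\sum_{l=1}^kl^2$. Letting $T\to\infty$ completes the proof.
\end{proof}

\section{Main Results}\label{sec-main}

Let $C_n=n^{-d}\max I(X_{\Lambda_n};Y^{\Lambda_n})$. A field is {\em Markov of order $m$} if the conditional law of any finite set of cells, given all the others, depends only on the cells within distance $m$ of that set. Let $C_{Markov}^{(m)}$ be the supremum of $I(X;Y)$ over stationary ergodic Markov fields of order $m$. Our first theorem extends the main theorem of~\cite{lkh} to all dimensions.

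\begin{theorem}\label{coding}
Under (i)--(iv),
$$
C=\lim_{n\to\infty}C_n=C_S=\lim_{m\to\infty}C_{Markov}^{(m)}.
$$
\end{theorem}

\begin{proof}
{\bf Proof of the first two equalities.} Fano's inequality gives $C\le\liminf C_n$. Tile $\ZZ^d$ with independent copies of an input that attains $C_n$. By Proposition~\ref{achieve} and Lemma~\ref{indec}, $C\ge C_S\ge C_n-o(1)$.

\step{Proof of the last equality.} The argument amounts to one Blahut--Arimoto step in infinite volume. Fix a stationary ergodic input $X$ and $\eps>0$. Take $Q$ as in (\ref{test}), and set
$$
\psi(x)=n^{-d}\,\EE\big[\log Q(x_{\Lambda_n}|Y_{\Lambda_n})\mid X=x\big].
$$
If $n$ is large, then $H(X)+\EE\psi(X)\ge I(X;Y)-\eps$. On the other hand, every stationary input $\tilde X$, with output $\tilde Y$, satisfies
$$
I(\tilde X;\tilde Y)\ge H(\tilde X)-n^{-d}H(\tilde X_{\Lambda_n}|\tilde Y_{\Lambda_n})\ge H(\tilde X)+\EE\psi(\tilde X).
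$$
Since $\log Q$ is Lipschitz, Lemma~\ref{stable} b) provides a function $\psi'$ of finitely many coordinates with $\sup|\psi-\psi'|\le\eps$. By the Lanford--Ruelle variational principle~\cite[Chapter 15]{georgii}, the functional $H(\tilde X)+\EE\psi'(\tilde X)$ has an ergodic maximizer among stationary fields, and every maximizer is a Gibbs field for the finite-range interaction generated by $\psi'$. Such a field $\tilde X$ is Markov of some finite order. The inequalities above give $I(\tilde X;\tilde Y)\ge I(X;Y)-3\eps$.
\end{proof}

We next evaluate the capacity for a given window. For $t>0$, define
$$
G_n(y)=\prod_{v\in\Lambda_n}e^{-g(s_v(y))},\qquad F_n(t)=\frac1{n^d}\log\int_{[-t,t]^{\Lambda_n}}G_n(y)\,dy,\qquad F(t)=\lim_{n\to\infty}F_n(t).
$$
The limit exists, since it is the pressure of a bounded periodic interaction of finite range~\cite[Chapter 15]{georgii}. The function $F$ is nondecreasing, and it does not involve $\sigma$, $\gamma$ or $\sigma_E$.

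\begin{theorem}\label{window}
Assume (i)--(iv).

a) For $\sigma\le\sigma_0$ and $1\le P\le\sigma^{-2}$,
$$
|C(P)-L-F(\sigma P)|\le c\big(\sqrt{\sigma+1/P}+\sigma^2P\big).
$$

b) Suppose that $a\equiv0$, and that there are distinct $e_1,e_2\in\ZZ^d$ such that $v+e_1\to v$ and $v+e_2\to v$ for all $v$. Then $\kappa\triangleq\lim_{t\to\infty}F(t)$ is finite, and
$$
C^*\le L+\kappa
$$
for every $\sigma$ satisfying (iv). Moreover, $C(P)-L-F(\sigma P)\to0$ as $\sigma\to0$ and $P\to\infty$, with no relation required between $\sigma$ and $P$. In particular, $C^*=L+\kappa+o(1)$ as $\sigma\to0$.
\end{theorem}

\begin{proof}
Put $t=\sigma P$.

\step{Proof of the lower bound in a).} Let $\Gamma=\Lambda_n$, and let $\sigma X_\Gamma$ have density proportional to $G_n$ on $[-t,t]^\Gamma$. For the resulting tiled field, $R(X)=L+F_n(t)+O(1/n)$, where the error comes from cells with a parent in another tile. Lemma~\ref{lower} a) gives
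\begin{equation}\label{windowlower}
C(P)\ge L+F(\sigma P)-c(\sigma+\sigma^2P).
\end{equation}

\step{Proof of the upper bound in a).} Let $\theta>0$. If $\phi\ge0$ is even and nonincreasing in $|y|$, then
$$
\int_\RR\phi(y)e^{-(|y|-t)^+/(\theta t)}dy\le\int_{-t}^t\phi(y)\,dy+2\theta t\phi(t)\le(1+\theta)\int_{-t}^t\phi(y)\,dy.
$$
The function $G_n$ has these properties in each coordinate. Hence $G_n(y)\prod_ve^{-(|y_v|-t)^+/(\theta t)}$ has total integral at most $\exp(n^d(F_n(t)+\theta))$. Using this function, normalized, as an auxiliary density for $\sigma Z$, we obtain
\begin{equation}\label{windowupper}
\frac1{n^d}\Big[h(Z)-\sum_v\EE g(s_v(\sigma Z))\Big]\le L+F_n(t)+\theta+\max_v\frac{\EE(|Z_v|-P)^+}{\theta P}.
\end{equation}
By Lemma~\ref{stable} a), the last term is at most $c(\sigma+1/P)/\theta$. We also have
$$
\EE|g(S_v)-g(s_v(\sigma Z))|\le\sigma\sum_{u}a_{vu}\EE|X_u-Z_u|\le c(\sigma+\sigma^2P).
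$$
Take $\theta=\sqrt{\sigma+1/P}$, and apply (\ref{upperbound}) and Theorem~\ref{coding}.

\step{Proof of b).} Let $b_0=\min_{u\to v}b_{vu}>0$. By (\ref{gbound}),
$$
e^{-g(s_v(y))}\le J(y_{v+e_1},y_{v+e_2}),\qquad J(y,y')=\big[2\pi e(1+b_0^2y^2+b_0^2y'^2)\big]^{-1/2}.
$$
By Hilbert's inequality for homogeneous kernels~\cite[Theorem 319]{hlp}, the operator on $L^2(\RR)$ with kernel $(y^2+y'^2)^{-1/2}$ has norm
$$
2\int_0^\infty(1+x^2)^{-1/2}x^{-1/2}dx=\mathrm B(\tfrac14,\tfrac14),
$$
where $\mathrm B$ is the beta function. So the operator $J$ is bounded. The cube $\Lambda_n$ splits into $O(n^{d-1})$ arithmetic progressions with step $e_2-e_1$. On a progression of length $l$, the product of the factors $J$ joining consecutive cells has integral at most $2t\|J\|^{l-1}$ over $[-t,t]^l$. The $O(n^{d-1})$ boundary factors are bounded above and below for fixed $t$. Therefore
\begin{equation}\label{hilbert}
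F(t)\le\log\frac{\mathrm B(\frac14,\frac14)}{b_0\sqrt{2\pi e}}\qquad\text{for all }t,
\end{equation}
and $\kappa$ is finite.

Since $a\equiv0$, we have $S_v=s_v(\sigma Z)$. Thus (\ref{windowupper}) gives $C(P)\le L+F(\sigma P)+c\sqrt{\sigma+1/P}$ for all $P$. For a fixed set of levels, $\EE|Z_v|$ is bounded uniformly in $v$ and $n$. Letting $n\to\infty$, $P\to\infty$ and $\theta\to0$, in this order, in (\ref{windowupper}) therefore gives $C\le L+\kappa$.

Finally, let $P'=\min(P,\sigma^{-3/2})$. By (\ref{windowlower}),
$$
C(P)\ge C(P')\ge L+F(\sigma P)-\big[\kappa-F(\sigma^{-1/2})\big]-c\sqrt\sigma,
$$
and the bracket tends to $0$ with $\sigma$.
\end{proof}

\begin{example}
For the one dimensional channel, $G_n$ factorizes over cells, and
$$
F(t)=\log\int_{-t}^te^{-g(\sqrt{1+y^2})}\,dy.
$$
For the all-bit-line channel, $G_n$ factorizes over rows, and $e^{F(t)}$ is the largest eigenvalue of the following operator on functions on $[-t,t]^2$:
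$$
(\mathcal T\phi)(y,y')=\int_{-t}^te^{-g(\sqrt{1+\beta^2y^2+y'^2+\beta^2y''^2})}\phi(y',y'')\,dy''.
$$
The input used in the proof then has independent rows, and within a tile each row is a rounded second-order Markov chain. In this sense, the two dimensional problem becomes one dimensional as $\sigma\to0$ and $P\to\infty$.

If $a\equiv0$ and $v+e_1,v+e_2$ are the only parents of $v$, both with $b=1$, then $e^{F(t)}$ is the norm of the kernel $e^{-g(\sqrt{1+y^2+y'^2})}$ on $L^2[-t,t]$. Dilating compactly supported test functions and using (\ref{gbound}) shows that (\ref{hilbert}) is sharp. Hence $\kappa=\log(\mathrm B(\frac14,\frac14)/\sqrt{2\pi e})\approx0.585$ in this case.
\end{example}

For the one dimensional channel, $F$ is unbounded. The storage limit is nevertheless finite, because the output amplitude cannot fall arbitrarily fast.

\begin{theorem}\label{oned}
For the one dimensional channel, $C^*$ is finite whenever $0<\sigma_B<1$. As $\sigma=\sqrt{\sigma_A^2+\sigma_B^2}\to0$ with $\sigma_A/\sigma_B$ fixed,
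$$
C^*=L+\log L+\frac12\log\frac{2e}{\pi}+o(1).
$$
\end{theorem}

\begin{proof}
Note that $\frac12\log(2e/\pi)=\kappa_0+1$.

\step{Proof of the lower bound.} Put $L'=L-\sqrt L$. On a tile of length $n+1$, let $\xi$ be uniform on the polytope
$$
\big\{\xi_0\in[0,1],\quad\xi_i-\xi_{i-1}\ge-L'\ \ (1\le i\le n),\quad\xi_n\le\xi_0\big\}.
$$
The numbers $\xi_i-\xi_{i-1}+L'$ range over a simplex, so the volume is $(nL')^n/n!$. The entropy per cell thus tends to $1+\log L'$. An increment between two tiles is at least $-1$, so for large $L$ Corollary~\ref{loglower} applies with $\delta=e^{-\sqrt L}$. The sum of $\EE(\xi_v-\xi_{v-1})$ over a tile is zero. Hence $C^*\ge L+\kappa_0+1+\log L'-o(1)$.

\step{Proof of the upper bound.} Fix any levels and any input on $\Lambda_n$, and use the notation of Lemma~\ref{upper}. With $Z_0=0$, set
$$
\tau_i=(1+\sigma^2Z_{i-1}^2)^{1/2},\qquad R_i=Z_i/\tau_i.
$$
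Then $S_i\ge b\tau_i$. Fix $0<\eps<1/2$.

\step{Step 1.} We compare $S_i$ with $\tau_i$ more precisely. We have $Z_i-X_i=U_i-E_i+S_iN_i$, where $N_i$ is standard Gaussian. So the variables $|Z_i-X_i|/S_i$ are tight, uniformly in $i$, $\sigma$, the levels and the input law. By (\ref{smallball}), the same is true of $S_i/|Z_i|$. It is then true of $|X_i|/|Z_i|$, of $S_{i+1}/\tau_{i+1}\le\max(1,|X_i|/|Z_i|)$, and finally of $|Z_i-X_i|/\tau_i$. Choose $\omega\ge1$, with the same uniformity, such that
$$
\PP(|Z_i-X_i|>\eps\omega\tau_i)\le\eps,
$$
and put $p_i=\PP(|R_i|\le\omega)$. Outside an event of probability at most $p_i+\eps$, we have $|X_i|\ge(1-\eps)|Z_i|$, and so $S_{i+1}\ge(1-\eps)\tau_{i+1}$. Therefore
\begin{equation}\label{oned1}
\EE\log(\tau_{i+1}/S_{i+1})\le p_i\log(1/b)+c\eps.
\end{equation}
By (\ref{smallball}), $\PP(|R_i|\le x)\le x/b$. With $M_1=\log(1/(b\eps))$, this gives
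\begin{equation}\label{oned2}
\EE\log^-|R_i|\le M_1p_i+\eps.
\end{equation}

\step{Step 2.} We absorb the terms in $p_i$ into the auxiliary density. Let $0<\theta\le1$ and $M_2=2M_1+\log(1/b)$. The function
$$
e^{M_2\mathbf 1\{|x|\le\omega\}}\max(1,|x|)^{-1-\theta}
$$
has integral at most $2\omega e^{M_2}+2/\theta$. Using it, normalized, as an auxiliary density for $R_i$, we obtain
$$
h(Z_i|Z_{i-1})\le\EE\log\tau_i+\log(2\omega e^{M_2}+2/\theta)-M_2p_i+(1+\theta)\big(\EE\log|R_i|+\EE\log^-|R_i|\big).
$$
Since $\log|R_i|\le L+\log\tau_{i+1}-\log\tau_i$, Lemma~\ref{stable} a) gives $\sum_{i\le n}\EE\log|R_i|\le nL+O(1)$ as $n\to\infty$. Sum over $i$, and use (\ref{gbound}), (\ref{upperbound}), (\ref{oned1}) and (\ref{oned2}). The total coefficient of each $p_i$ is nonpositive, so
$$
C^*\le(1+\theta)L+\log(\omega e^{M_2}+1/\theta)+\kappa_0+c\eps.
$$
Taking $\theta=1$ shows that $C^*$ is finite. Taking $\theta=1/L$, and letting $L\to\infty$ and then $\eps\to0$, completes the proof.
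\end{proof}

Our last theorem identifies $\kappa$ for the all-bit-line channel and gives the leading term of the gap in the bound $C^*\le L+\kappa$.

\begin{theorem}\label{twod}
For the all-bit-line channel, let $\lambda$ and $D$ be the constants of the kernel (\ref{kernel}) defined in Section~\ref{sec-walk}. Then $\kappa=\log(2\lambda/\sqrt{2\pi e})$ and, as $\sigma\to0$,
$$
C^*=L+\log\frac{2\lambda}{\sqrt{2\pi e}}-\frac{\pi^2D}{6L^2}+o(L^{-2}).
$$
\end{theorem}

\begin{proof}
The value of $\kappa$ follows from the expansion and Theorem~\ref{window} b). For a field $\xi$, write $\eta_{j,i}=\xi_{j,i}-\xi_{j,i-1}$. By (\ref{transition}),
\begin{equation}\label{telescope}
\log K(\eta,\eta')=\log\lambda+\log p(\eta,\eta')+\log\varphi(\eta)-\log\varphi(\eta').
\end{equation}

\step{Proof of the lower bound.} Fix $k$ and $\eps$, and use the notation of Proposition~\ref{walks} b). On a tile with rows $1,\dots,k$ and columns $0,\dots,n$, put
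$$
\xi_{j,i}=L\big(x_i^j-(1-\eps)j\big).
$$
Start the walk with $\eta_0=0$ and with $x_0$ uniform on a cube of side $1/L$ inside $\mathcal O$. Column $0$ of $\xi$ is then uniform on a unit cube. Condition this law on $\mathcal F_n$, and tile the plane with independent copies.

Within a tile, $\xi_{j+1,i}-\xi_{j,i}>-(1-\eps)L$, because $x_i\in\Omega$. The same holds between tiles, because $\xi_{1,i}>-(1-\eps)L$ and $\xi_{k,i}<0$. Horizontally adjacent values differ by at most $\eps L/2$; between tiles, this follows from $x_0,x_n\in\mathcal O$. Thus, for small $\sigma$, Corollary~\ref{loglower} applies with $\delta=\sigma^{\eps/2}$.

With expectations taken under the conditioned law,
$$
h(\xi_\Gamma)=\log\PP(\mathcal F_n)-\sum_{j=1}^k\sum_{i=1}^n\EE\log p(\eta_{i-1}^j,\eta_i^j).
$$
By periodicity in the row index and (\ref{why}), the sum in Corollary~\ref{loglower} is $\sum_{(j,i)\in\Gamma}\EE\log K(\eta_{j,i},\eta_{j,i+1})$. All increments are bounded by $\eps L/2$, so (\ref{telescope}) shows that the bracket in the corollary equals
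$$
kn\log\lambda+\log\PP(\mathcal F_n)+O(1)\qquad(n\to\infty).
$$
Since $\sigma+\sigma^{\eps/2}=o(L^{-2})$, Proposition~\ref{walks} b) yields
$$
\limsup_{\sigma\to0}L^2(L+\kappa_0+\log\lambda-C^*)\le\frac{\pi^2D(k+1)(2k+1)}{12k^2(1-\eps)^2}.
$$
Now let $k\to\infty$ and $\eps\to0$.

\step{Proof of the upper bound.} Fix $\eps$, and take $k$, $\mu'$, $V$ and a sufficiently large $L$ from Proposition~\ref{walks} a). Fix any levels and any input on $\Lambda_n$, where $k\mid n$. Below, $O(\cdot)$ refers to $n\to\infty$ and may depend on $\sigma$ and the levels. Put $\xi_v=\log|Z_v|$. By Lemma~\ref{stable} a) and (\ref{smallball}), $\EE|\xi_v|=O(1)$ uniformly in $v$.

\step{Step 1.} We express the loss as a relative entropy. We have $h(Z)\le n^2\log2+h(\xi)+\sum_v\EE\xi_v$. Away from the boundary, (\ref{why}) gives
$$
\log S_{j+1,i}\ge-L+\xi_{j,i}-\log K(\eta_{j,i},\eta_{j,i+1}).
$$
At the boundary, we use $S_v\ge1$. Since $|\log K(\eta,\eta')|\le c+|\eta|+|\eta'|$, Lemma~\ref{upper} implies
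$$
I(X_{\Lambda_n};Y^{\Lambda_n})\le n^2(L+\kappa_0)+h(\xi)+\sum_{j=1}^n\sum_{i=2}^{n-1}\EE\log K(\eta_{j,i},\eta_{j,i+1})+O(n).
$$
Let $\mathbb Q$ be the law of a row in which $\xi_1$ and $\eta_2$ are independent with density $e^{-|x|}/2$, and $\eta_2,\dots,\eta_n$ follow the chain (\ref{transition}). By (\ref{telescope}) and the bound on $\log\varphi$,
\begin{equation}\label{klform}
I(X_{\Lambda_n};Y^{\Lambda_n})\le n^2(L+\kappa_0+\log\lambda)-\KL(\xi\,\|\,\mathbb Q^{\otimes n})+O(n),
\end{equation}
where $\KL$ denotes the relative entropy of the law of $\xi$.

\step{Step 2.} We show that the noise forces the rows to be almost ordered. Put $x_i^j=j+\xi_{j,i}/L$. Since $S_{j+1,i}\ge\sigma|Z_{j,i}|$,
$$
x_i^{j+1}-x_i^j\ge\frac1L\log\frac{|Z_{j+1,i}|}{S_{j+1,i}}.
$$
So (\ref{smallball}) gives $\EE(x_i^{j+1}-x_i^j)^-\le1/L$. By telescoping, $\sum_{j<n}\EE(x_i^{j+1}-x_i^j)=n+O(1)$.

Divide the rows into $n/k$ strips of $k$ consecutive rows. For each strip, let $\Phi$ be the sum, over all columns, of $V$ evaluated at the $k$ values $x_i^j$ in that strip. The last two estimates give
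\begin{equation}\label{penalty}
\sum_{\text{strips}}\EE\Phi\le n^2\Big(\mu+\frac{\mu+\mu'}L\Big)+O(n).
\end{equation}

\step{Step 3.} Relative entropy with respect to a product measure is superadditive. Applying the Gibbs variational inequality in each strip, we get
$$
\KL(\xi\,\|\,\mathbb Q^{\otimes n})\ge-\frac1{L^2}\sum_{\text{strips}}\EE\Phi-\frac nk\log\EE_{\mathbb Q^{\otimes k}}e^{-\Phi/L^2}.
$$
Insert this in (\ref{klform}), use (\ref{penalty}) and Proposition~\ref{walks} a), and let $n\to\infty$. The two terms $\mu/L^2$ cancel, leaving
$$
C\le L+\kappa_0+\log\lambda-\frac{\pi^2D/6-\eps}{L^2}+\frac{\mu+\mu'}{L^3}.
$$
The right-hand side does not depend on the levels, so it bounds $C^*$. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusion and Future Work}

We have shown that Markov inputs approach the capacity of the stable flash memory channel (\ref{channel}) in every dimension. Under weak coupling, we have also evaluated the capacity with optimized levels. Each halving of the coupling strength is asymptotically worth one more bit per cell in the two basic models, and the next term of the storage limit depends on the geometry.

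The evaluations are asymptotic in $\sigma$, and the inputs constructed for Theorems~\ref{oned} and~\ref{twod} use windows much wider than $1/\sigma$. For a device with a prescribed window, Theorem~\ref{window} is the relevant statement. We have not determined the storage limit at a fixed $\sigma$, or its asymptotics in two dimensions when $a\not\equiv0$. The concavity question raised in~\cite{lkh} is also not addressed here.

\section*{Appendices}\appendix

\section{Proof of Lemma~\ref{chain}}\label{app-chain}

We have $K(\eta,\eta')\le ce^{-\max(\eta^-,\eta'^+)}\le ce^{-(\eta^-+\eta'^+)/2}$, and hence
$$
0<K(\eta,\eta')e^{(\eta'-\eta)/4}\le ce^{-(|\eta|+|\eta'|)/4}.
$$
Jentzsch's theorem~\cite[Section V.6]{schaefer} states that the spectral radius of a compact integral operator with a strictly positive kernel is a positive eigenvalue with a strictly positive eigenfunction. Call this eigenfunction $\tilde\varphi$. The eigenvalue equation gives $\tilde\varphi(\eta)\le ce^{-|\eta|/4}$. Thus $\varphi(\eta)=e^{\eta/4}\tilde\varphi(\eta)$ satisfies
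$$
\int K(\eta,\eta')\varphi(\eta')\,d\eta'=\lambda\varphi(\eta),\qquad\varphi(\eta)\le ce^{-\eta^-/2},
$$
and $p$ is a transition density. Since $K(\eta,\eta')\ge e^{-\eta^-}K(0,\eta')$, we also have $\varphi(\eta)\ge e^{-\eta^-}\varphi(0)$. These inequalities prove the bound on $\log\varphi$ and the minorization for $\eta\ge-1$.

For all $\eta$ and all $\eta'\le1$, the ratio $K(\eta,\eta')/K(\eta,0)$ lies between $e^{-1}$ and $\sqrt{1+\beta^2}$. As $\varphi$ is integrable on $(-\infty,0)$, it follows that
$$
\int_0^1p(\eta,\eta')\,d\eta'\ge c\int_{-\infty}^0p(\eta,\eta')\,d\eta'.
$$
So the chain enters $[0,\infty)$ in one step with probability bounded below. The two-step density is therefore at least $c\,p(0,\cdot)$ from every starting point, and Doeblin's theorem gives uniform ergodicity.

The identity $K(\eta,\eta')=K(-\eta',-\eta)$ shows that the invariant density is $\varpi(\eta)\propto\varphi(\eta)\varphi(-\eta)$. It is even and has exponential tails. The stationary chain is thus centered, square integrable and uniformly mixing at a geometric rate, so the limit (\ref{diffusivity}) exists and is finite. Given the variables of odd index, those of even index are independent and have densities. The variance in (\ref{diffusivity}) therefore grows at least linearly, and $D>0$.

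For the stationary chain, the convergence to Brownian motion is the invariance principle for uniformly mixing sequences~\cite[Theorem 20.1]{billingsley}. A chain with any other starting point can be coupled to agree with the stationary one after a finite time, so it has the same limit.\qed

\section{Proof of (\ref{energy})}\label{app-energy}

As $\mu'\to\infty$, the numbers $\mathcal E$ stay bounded, as one sees from a test function supported in the chamber $\{x\in\Pi:x^1<\dots<x^k\}$. Normalized near-minimizers of the quadratic form of $\mathcal H$ are then bounded in $H^1(\Pi)$, and their squares have bounded first moments. By Rellich's theorem, a subsequence converges in $L^2$ to a function $u\in H^1(\Pi)$ of norm $1$. This function vanishes outside the closed chamber. Writing $z=x^k-x^1$, we have by lower semicontinuity
$$
\liminf_{\mu'\to\infty}\mathcal E\ge\int\Big(\frac D2|\nabla u|^2+\mu zu^2\Big).
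$$

For $R>0$, consider the simplex $\{x\in\Pi:x^1<\dots<x^k<x^1+R\}$. The function $\prod_{j<j'}\sin(\pi(x^{j'}-x^j)/R)$ is positive in it and vanishes on its boundary. Up to a constant factor, this function is the Vandermonde determinant $\det[e^{2\pi\mathrm i\,lx^j/R}]$, where $l=-\frac{k-1}2,\dots,\frac{k-1}2$. Hence the first Dirichlet eigenvalue of $-\frac D2\nabla^2$ on the simplex is
$$
\mathcal E_R=\frac D2\Big(\frac{2\pi}R\Big)^2\sum_ll^2=\frac{\pi^2Dk(k^2-1)}{6R^2}.
$$

We localize in $z$. For $m=0,1,\dots$, let $\chi_m=\cos(\pi(z-m)/2)\,\mathbf 1\{|z-m|\le1\}$. On the chamber, $\sum_m\chi_m^2=1$ and, since $|\nabla z|^2=2$, we have $\sum_m|\nabla\chi_m|^2=\pi^2/2$ almost everywhere. Therefore
$$
\int|\nabla u|^2=\sum_m\int|\nabla(\chi_mu)|^2-\frac{\pi^2}2.
$$
The function $\chi_mu$ vanishes outside the simplex with $R=m+1$, so it belongs to $H_0^1$ of that simplex. On its support, $z\ge R-2$. It follows that
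$$
\int\Big(\frac D2|\nabla u|^2+\mu zu^2\Big)\ge\min_{R>0}(\mathcal E_R+\mu R)-2\mu-\frac{\pi^2D}4.
$$
For $\mu=\pi^2D/3$, the minimum is attained at $R=k(1-k^{-2})^{1/3}$ and equals $\pi^2DR/2$. This is (\ref{energy}).\qed

\begin{thebibliography}{99}

\bibitem{av} V. Anantharam and S. Verd\'u, ``Bits through queues,'' {\em IEEE Trans. Inf. Theory}, vol. 42, 1996.

\bibitem{asadi} M. Asadi, X. Huang, A. Kav\v{c}i\'{c} and N. P. Santhanam, ``Optimal detector for multilevel NAND flash memory channels with intercell interference,'' {\em IEEE J. Sel. Areas Commun.}, vol. 32, 2014.

\bibitem{billingsley} P. Billingsley, {\em Convergence of Probability Measures}, 1st ed., Wiley, 1968.

\bibitem{brunel} N. Brunel and J.-P. Nadal, ``Mutual information, Fisher information, and population coding,'' {\em Neural Computation}, vol. 10, 1998.

\bibitem{chensiegel} J. Chen and P. H. Siegel, ``Markov processes asymptotically achieve the capacity of finite-state intersymbol interference channels,'' {\em IEEE Trans. Inf. Theory}, vol. 54, 2008.

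\bibitem{dong2010} G. Dong, S. Li and T. Zhang, ``Using data postcompensation and predistortion to tolerate cell-to-cell interference in MLC NAND flash memory,'' {\em IEEE Trans. Circuits Syst. I}, vol. 57, 2010.

\bibitem{dong2012} G. Dong, Y. Pan, N. Xie, C. Varanasi and T. Zhang, ``Estimating information-theoretical NAND flash memory storage capacity and its implication to memory system design space exploration,'' {\em IEEE Trans. VLSI Syst.}, vol. 20, 2012.

\bibitem{feinstein} A. Feinstein, ``On the coding theorem and its converse for finite-memory channels,'' {\em Information and Control}, vol. 2, 1959.

\bibitem{fisher} M. E. Fisher, ``Walks, walls, wetting, and melting,'' {\em J. Stat. Phys.}, vol. 34, 1984.

\bibitem{follmer} H. F\"ollmer, ``On entropy and information gain in random fields,'' {\em Z. Wahrsch. Verw. Gebiete}, vol. 26, 1973.

\bibitem{georgii} H.-O. Georgii, {\em Gibbs Measures and Phase Transitions}, de Gruyter, 1988.

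\bibitem{hlp} G. H. Hardy, J. E. Littlewood and G. P\'olya, {\em Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{koch} T. Koch, A. Lapidoth and P. P. Sotiriadis, ``Channels that heat up,'' {\em IEEE Trans. Inf. Theory}, vol. 55, 2009; arXiv:0805.4583.

\bibitem{lapidothmoser} A. Lapidoth and S. M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' {\em IEEE Trans. Inf. Theory}, vol. 49, 2003.

\bibitem{lijiang} Q. Li, A. Jiang and E. F. Haratsch, ``Noise modeling and capacity analysis for NAND flash memories,'' {\em Proc. IEEE ISIT}, 2014.

\bibitem{lkh} Y. Li, A. Kav\v{c}i\'{c} and G. Han, ``On the capacity of multilevel NAND flash memory channels,'' arXiv:1601.05677, 2016.

\bibitem{mogulskii} A. A. Mogulskii, ``Small deviations in a space of trajectories,'' {\em Theory Probab. Appl.}, vol. 19, 1974.

\bibitem{molkaraie} M. Molkaraie and H.-A. Loeliger, ``Monte Carlo algorithms for the partition function and information rates of two-dimensional channels,'' arXiv:1105.5542, 2011.

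\bibitem{pt} V. L. Pokrovsky and A. L. Talapov, ``Ground state, spectrum, and phase diagram of two-dimensional incommensurate crystals,'' {\em Phys. Rev. Lett.}, vol. 42, 1979.

\bibitem{schaefer} H. H. Schaefer, {\em Banach Lattices and Positive Operators}, Springer, 1974.

\bibitem{shental} O. Shental, N. Shental and S. Shamai, ``On the achievable information rates of finite-state input two-dimensional channels with memory,'' arXiv:cs/0502077, 2005.

\bibitem{wu} C. Wu, G. Han, V. Anantharam and B. Marcus, ``A deterministic algorithm for the capacity of finite-state channels,'' arXiv:1901.02678, 2019.

\end{thebibliography}

\end{document}
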